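# The Capacity of Personalized $w$-Event Privacy: Real-Time Stream Estimation Beyond Budget Division

Claude

*Autonomous unpublished manuscript*

## Abstract

Under personalized $w$-event privacy, user $i$ asks for $\epsilon_i$-differential privacy over every $w_i$ consecutive time slots. Existing mechanisms for this model divide each budget among the slots, and the best attainable accuracy has been unknown. We determine it exactly for a large population of independent users whose common distribution evolves as a stationary mixing process. The requirements matter only through $C=\sum_i\epsilon_i/w_i$, and the optimal real-time error is the causal distortion–rate function of the process at $C$ nats per slot. Privacy is pure, holds on every stream, and allows small budgets. For binary streams the optimal squared error is exponentially small in $C$, while budget division can be forced to error $\Omega(1/C^2)$.

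The main tool is a new amplification theorem. Over a long horizon, running an $a$-private mechanism on a sample of rate $q$ can be made to cost about $qa$ per slot, rather than $q(e^a-1)$. This also yields a worst-case task on which budget division needs $w/\mathrm{polylog}(w)$ times more users than necessary.

## 1 Introduction

A platform that publishes statistics forever cannot hide each user's entire history at a fixed cost. The $w$-event model [3] therefore protects windows of $w$ slots. Du et al. [1] let each user choose her own window $w_i$ and budget $\epsilon_i$, and posed the problem of minimizing the error under all these requirements. Their mechanisms, PBD and PBA, assign per-slot budgets and reconcile unequal budgets through the Sampling Mechanism [4]. They leave open how far such mechanisms are from optimal. We show that the distance can be exponential.

**Example 1.** At each slot, every one of $n$ drivers is busy independently with probability $p_t$, where the $p_t$ are independent and uniform on $[0,1]$. All drivers have budget $1$. Half choose window $n/4$ and half choose $n/16$, so $\sum_i\epsilon_i/w_i=10$. Every budget-division mechanism estimates $p_t$ with mean squared error above $1.8\times10^{-4}$. As $n\to\infty$, the optimal error is below $1.8\times10^{-10}$.

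Du et al. identify two challenges, and our result answers both.

*How should unequal requirements be unified?* The rates $\epsilon_i/w_i$ should be added. A user contributes her whole rate if she is sampled in proportion to it.

*How should the budget be spent over time?* It should be spent as a source code spends bits. A causal encoder of the population's distribution can be made private when its information rate is below the pooled rate, and no private mechanism can exceed that rate.

The difficulty is to do this in real time with small, pure budgets. Rare outputs count fully toward pure privacy, and an output cannot be withdrawn when later data make it revealing. Our contributions are as follows.

- We prove that the optimal error converges to the causal distortion–rate function $D(C)$, for every continuous loss (Theorem 4.5).
- We give Audited Sampling, which makes amplification by sampling linear in the base budget. Its guarantees are non-asymptotic and assume nothing about the data (Theorems 4.1 and 4.3).
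- We prove that budget division is exponentially worse on independent users, and that it can lose almost a factor $w$ on arbitrary streams (Section 5).

## 2 Related Work

### 2.1 Data Stream Estimation under Differential Privacy

Kellaris et al. [3] introduced $w$-event privacy together with Budget Distribution and Budget Absorption. For arbitrary data and equal requirements, packing arguments force squared error $\Omega(\min(1,C^{-2}))$ [5, 6]. An exponential improvement therefore needs some assumption on the users.

In the batch setting, pure-DP estimators of Gaussians and product distributions need only logarithmically many users per dimension in the range-to-accuracy ratio [7, 8]. This suggests exponential accuracy offline, up to constants in the exponent. Those estimators see all coordinates before answering, and they do not treat personalized windows or sources with memory. Our use of a covariance bound to control all subsets of users comes from robust statistics [9].

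Pure privacy is known to bound mutual information [10, 11], and our converse is that argument. The causal distortion–rate function is due to Gorbunov and Pinsker [12]; see [13] for its role in tracking. The new direction is that private real-time release attains it.

### 2.2 Non-Uniform Differential Privacy

Jorgensen et al. [4] introduced personalized privacy and the Sampling Mechanism. Du et al. [1, 2] brought both to streams. These works rely on the amplification bound $\ln(1+q(e^a-1))$ and on basic composition. Each is tight for unmodified mechanisms [14, 15]. We bypass them by changing the output law slightly. Bun et al. [16] study when solving many private tasks together is cheaper than solving them separately.

Several of our ingredients have precedents. Individual accounting removes users who have been too influential, under approximate or Rényi privacy [17, 18]. Ghazi et al. [19] obtain pure guarantees for certain one-sided mechanisms by subsampling. Lipschitz extensions and likelihood envelopes produce pure mechanisms offline [20, 21]. Random stopping appears in private selection [22]. Our weight update is follow-the-regularized-leader [23]. To our knowledge, applying it to a user's *posterior* participation is new.

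## 3 Problem Settings

### 3.1 Data Stream

There are $n$ users and $d$ locations. User $i$ holds $x_{i,t}\in[d]$ at slot $t$. A mechanism is *real-time* if it publishes $y_t$ before seeing any data after slot $t$. We write $y^t=(y_1,\dots,y_t)$. Logarithms are natural, and $\Delta$ is the simplex of distributions on $[d]$.

**Definition 1 (Population Model).** An *environment* is a random sequence $p_1,p_2,\ldots\in\Delta$. Let $\xi_{i,t}=\mathbf 1_{x_{i,t}}-p_t$, where $\mathbf 1_j$ is the $j$-th unit vector. Conditionally on the environment:

1. the users are independent and $\mathbb E\,\xi_{i,t}=0$;
2. the law of the first $t$ slots of data depends only on $p^t$;
3. $\|\mathbb E\,\xi_{i,s}\xi_{i,t}^{\top}\|_F\le\varphi(|s-t|)$, for a fixed function $\varphi$ with $\varphi(k)\to0$.

Each user's trajectory may thus be correlated in time. The synthetic streams of [1] are the case $\varphi(k)=0$ for $k>0$. We use this model only for accuracy.

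### 3.2 Personalized $w$-Event Privacy

A mechanism has *level* $a$ for a user if changing her data changes the probability of any event by a factor of at most $e^a$.

**Definition 2 ($(\boldsymbol w,\boldsymbol\epsilon)$-EPDP [1]).** A mechanism is $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP if, for each $i$, it has level $\epsilon_i$ for changes to user $i$'s data within any $w_i$ consecutive slots.

The changed records all belong to user $i$, as in the privacy proof of [1]. Read literally, the homogeneous definition in [3] lets a different row change at each slot. Our upper bounds do not apply to that stronger variant.

**Definition 3 (Budget Division).** At slot $t$, a *budget-division mechanism* produces a transcript $o_t$, which determines $y_t$. The law of $o_t$ depends only on the current data and $o^{t-1}$. There are charges $\epsilon_{i,t}=\epsilon_{i,t}(o^t)\ge0$ such that changing $x_{i,t}$ changes the conditional likelihood of $o_t$ by a factor of at most $e^{\epsilon_{i,t}}$. On every transcript, user $i$'s charges sum to at most $\epsilon_i$ over each window of length $w_i$.

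This allows adaptive budgets and private tests within a slot. It covers the methods of [1, 3], calibrated to replacement of a record.

### 3.3 Definition of the Problem

Let the outputs lie in a compact metric space $\mathcal Y$, and let $\ell:\Delta\times\mathcal Y\to[0,1]$ be continuous. The error of a mechanism is
$$\mathrm{Err}=\limsup_{b\to\infty}\frac1b\sum_{t\le b}\mathbb E\,\ell(p_t,y_t).$$
Let $\mathrm{OPT}_n$ be its infimum over real-time $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP mechanisms. Replacing $p_t$ by the actual normalized histogram changes the error by $o(1)$ as $n\to\infty$.

Put $\rho_i=\epsilon_i/w_i$ and $C_n=\sum_i\rho_i$. We fix $d,\ell,\varphi$ and the environment, and let $n\to\infty$ under the condition
$$w_i\ge n^{2/3},\qquad \epsilon_i=O(1)\ \text{uniformly},\qquad C_n\to C\in(0,\infty).\tag{R}$$
For constant budgets, a finite $C$ already means that the harmonic mean of the windows is of order $n$.

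**Definition 4 (Causal Distortion–Rate Function).** A kernel $Q(y^b\mid p^b)$ is *causal* if the law of each $y^t$ depends only on $p^t$. For a stationary environment, $D(R)$ is the infimum of $\frac1b\sum_{t\le b}\mathbb E\,\ell(p_t,y_t)$ over all $b$ and all causal kernels with $I(p^b;y^b)\le bR$.

Mixing a kernel with a constant output shows that $D(R')\le D(R)\le D(R')+1-R/R'$ for $0<R<R'$. Hence $D$ is continuous on $(0,\infty)$.

## 4 Pooled Budget Mechanism

The Pooled Budget Mechanism (PBM) has two layers. The inner layer runs a source code on a constant number of users, at a large privacy level. The outer layer spreads that cost over the population by sampling.

### 4.1 Audited Sampling

Time is divided into $T$ *rounds*, each consisting of one or more slots. A *base mechanism* $M$ reads one round of data from a set $S$ of users. It has a finite output set, and $M_t(y\mid S)>0$ denotes its law in round $t$. Adding a user to $S$, or changing one user's data, changes this law by a factor of at most $e^a$, where $a\ge1$.

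Let $n\ge2$, $0<\theta\le1/3$ and $0<q_i\le1/T$. The *ideal mechanism* runs $M$ in each round on a fresh sample $S$, which includes each user $i$ independently with probability $q_i$. Put
$$G=2e^a,\quad \kappa=\frac{\theta}{\ln(nT)},\quad \gamma=\frac\theta T,\quad s=\sum_iq_i,\quad \zeta=\frac{(a+2)G}{\kappa T}.$$
We require $\zeta\le\theta$. This forces $T\ge\max(3,a+1,1/\theta)$.

For $\lambda\in[0,\infty)^n$, write $\lambda(S)=\sum_{j\in S}\lambda_j$ and define
$$z(\lambda)=-\ln\mathbb E_S\,e^{-\lambda(S)},\qquad f_t(\lambda)=\ln\mathbb E_S\big[M_t(y_t\mid S)e^{-\lambda(S)}\big],$$
$$\Phi_t(\lambda)=T\sum_jq_j\big[(1+2\theta)\lambda_j+\kappa(\lambda_j\ln\lambda_j-\lambda_j)\big]+\sum_{\tau\le t}f_\tau(\lambda).$$
Each $f_t$ is convex and bounded, with bounded gradient. So $\Phi_t$ has a unique minimizer $\lambda_t$, and its coordinates are positive. Put
$$F_t=\Phi_t(\lambda_t),\qquad r_t=F_{t-1}+f_t(\lambda_{t-1})-F_t\ge0,\qquad r_0=0.$$
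The *$\lambda$-tilted sample* has law $\Pr[S]e^{z(\lambda)-\lambda(S)}$. It includes $j$ with probability at most $q_j$.

**Algorithm 1: Audited Sampling.** In round $t$, use one of two versions.

- *Buffered.* Run $M$ on a $\lambda_{t-1}$-tilted sample to obtain $y_t$. Publish $y_t$ with probability $e^{-\gamma-z(\lambda_{t-1})-r_t}$, and otherwise stop.
- *Live.* Continue with probability $e^{-\gamma-z(\lambda_{t-1})-r_{t-1}}$, and otherwise stop. On continuing, run $M$ on a $\lambda_{t-1}$-tilted sample and publish its outputs as they are produced.

After a stop, a default value is published in the remaining slots. The buffered version is real-time for one-slot rounds. The live version is real-time whenever $M$ is.

The weight $\lambda_{t,j}$ stays near zero until the outputs suggest that user $j$ has been sampled more than her share. She is then sampled less often.

### 4.2 Private Rounds

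A *code* consists of a block length $b$, a causal kernel $Q$ with finitely many outputs, and a positive law $U$ on those outputs. We require $\ln Q(y^b\mid p^b)$ to be $L$-Lipschitz in $p^b$ in Euclidean norm, for some $L$. The code runs independently on consecutive blocks, and $\mathrm{Err}(Q)$ is its error when it is given the true environment.

The code has *rate below $R$* if the following holds for some $R'<R$. The average of $\mathrm{KL}(Q(\cdot\mid p_{\rm block})\,\|\,U)$ over $J$ consecutive blocks is at most $bR'$ with probability tending to $1$ as $J\to\infty$, uniformly in the starting block.

A round has $B=Jb$ slots and $N$ *seats*, each holding one trajectory. Let $x$ be the seats' data. For $Z\subsetneq[N]$, let $\hat p^Z_t$ be the empirical distribution of the seats outside $Z$. Let $K_Z(y\mid x)$ be the law of the code run on $\hat p^Z$. Write $K=K_\emptyset$ and $\hat p=\hat p^{\emptyset}$.

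With $\mathcal Z=\{Z:1\le|Z|\le(1-\theta)N\}$, define the causal kernel
$$A=(1-\theta)K+\frac\theta2U^{\otimes J}+\frac{\theta}{2|\mathcal Z|}\sum_{Z\in\mathcal Z}K_Z.$$
Let $\operatorname{dist}$ count the seats on which two inputs differ, and put
$$a_0=\frac{BR}{(1-2\theta)N},\qquad V_t(x^t,y^t)=\min_{\tilde x^t}e^{a_0\operatorname{dist}(x^t,\tilde x^t)}A(y^t\mid\tilde x^t),\qquad V_0=1.$$

**Algorithm 2: Private Round.**

1. Pad the sample $S$ with constant dummy trajectories if it has fewer than $N$ members.
2. Fill the seats with a uniformly random ordered $N$-tuple of distinct members.
3. At slot $t$, publish $y_t$ with probability $(1-\theta/B)V_t(x^t,y^t)/V_{t-1}(x^{t-1},y^{t-1})$. With the remaining probability, stop for this round.

### 4.3 Pooling the Budgets

**Algorithm 3: PBM.** The input is a code of rate below $C$.

1. Choose $\theta\le1/20$ so that the code has rate below $R=(1-12\theta)C$.
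2. Choose a large constant $N$, then a large constant $B$. Put $a=(1+3\theta)BR/N$. We take $B$ large enough that $a\ge a_0+\ln(B/\theta)$ and $a\ge2/\theta^2$.
3. Ignore users with $\rho_i<n^{-1.1}$. Let $C'$ be the total rate of the others, and give them $q_i=(1+\theta)N\rho_i/C'$.
4. Divide time into *epochs* of $T=\lfloor n^{0.6}\rfloor$ rounds. In each epoch, run a fresh copy of live Audited Sampling with Algorithm 2 as its base mechanism.

### 4.4 Analyses

**Time Cost Analysis.** Algorithm 1 solves a convex program in every round, and evaluating its objective may require summing over all samples. Algorithm 2 takes time exponential in $NB$. We make no claim of efficiency.

**Privacy Analysis.** Write $\|\lambda\|=\sum_jq_j|\lambda_j|$ and $\pi_{t,j}=-\partial_jf_t$. Thus $\pi_{t,j}(\lambda)$ is the probability that $j\in S$ under the posterior $\nu_t(S)\propto\Pr[S]M_t(y_t\mid S)e^{-\lambda(S)}$.

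**Lemma 4.1.** *Fix the outputs, and let primes refer to data that differ only in user $i$. Then:*

*(a)* $|F_t-F'_t|\le(1+3\theta)aTq_i$;

*(b)* $z(\lambda_t)\le(1+8\zeta)z(\lambda_t')+2q_i$;

*(c)* $r_t\le\frac{G}{\kappa T}\sum_j\lambda_{t-1,j}\,\pi_{t,j}(\lambda_{t-1})\le2G\zeta\,z(\lambda_t)$.

*Proof.* Given the membership of all other users, the posterior odds of $j\in S$ are at most $e^{a-\lambda_j}q_j/(1-q_j)$. Hence
$$\pi_{t,j}(\lambda)\le Gq_je^{-\lambda_j},\tag{1}$$
and the same bound holds after conditioning on another user's membership. Stationarity of $\Phi_t$ gives
$$\sum_{\tau\le t}\pi_{\tau,j}(\lambda_t)=Tq_j(1+2\theta+\kappa\ln\lambda_{t,j}).$$
If $\lambda_{t,j}\ge1$, this and (1) imply $Ge^{-\lambda_{t,j}}\ge1$. So $\lambda_{t,j}\le a+1$ in all cases. Since $\kappa\ln(a+1)\le\theta$,
$$\sum_{\tau\le t}\pi_{\tau,j}(\lambda_t)\le(1+3\theta)Tq_j\le2.\tag{2}$$

The function $z$ is the sum of the terms $-\ln(1-q_j+q_je^{-\lambda_j})$. Each term is $q_j$-Lipschitz and lies between $q_j\lambda_j/(1+\lambda_j)$ and $2q_j$. Therefore
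$$\|\lambda_t\|\le(a+2)z(\lambda_t),\qquad z\le2s.\tag{3}$$

We also need a stability bound. Let $\Psi$ be $\Phi_0$, restricted to any set of coordinates, plus a differentiable convex function. Suppose $|\partial_j\Psi(\lambda)-\partial_j\Psi(\mu)|\le\beta q_j$ on those coordinates, where $\beta\le\kappa T$. Monotonicity of gradients, the inequality $(u-v)\ln(u/v)\ge2(u-v)^2/(u+v)$, and Cauchy–Schwarz give
$$\beta\|\lambda-\mu\|\ge\kappa T\sum_jq_j(\lambda_j-\mu_j)\ln\frac{\lambda_j}{\mu_j}\ge\frac{2\kappa T\|\lambda-\mu\|^2}{\|\lambda\|+\|\mu\|}.$$
Using $\|\lambda\|+\|\mu\|\le2\min(\|\lambda\|,\|\mu\|)+\|\lambda-\mu\|$, we obtain
$$\|\lambda-\mu\|\le\frac{2\beta}{\kappa T}\min(\|\lambda\|,\|\mu\|).\tag{4}$$

(a) Apply Jensen's inequality under $\nu_\tau$ at $\lambda_t$. The two base laws agree when $i\notin S$, so for every $\mu$,
$$f'_\tau(\mu)\ge f_\tau(\lambda_t)-a\pi_{\tau,i}(\lambda_t)-\langle\pi_\tau(\lambda_t),\mu-\lambda_t\rangle.$$
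Sum over $\tau$ and add the tangent inequality for $\Phi_0$ at $\lambda_t$. The linear terms cancel by stationarity. By (2), $\Phi'_t(\mu)\ge F_t-(1+3\theta)aTq_i$. Minimize over $\mu$, and then exchange the two inputs.

(b) Let $g_\tau(\lambda_{-i})=\ln\mathbb E[M_\tau(y_\tau\mid S)e^{-\lambda(S)}\mid i\notin S]$. This convex function is the same for both inputs. For $j\ne i$,
$$|\partial_jg_\tau-\partial_jf_\tau|=\pi_{\tau,i}\,\big|\nu_\tau(j\in S\mid i\in S)-\nu_\tau(j\in S\mid i\notin S)\big|\le Gq_j\pi_{\tau,i}.$$
Let $\Psi=\Phi_0+\sum_{\tau\le t}g_\tau$ on the coordinates other than $i$. By (2), $|\partial_j\Psi|\le2Gq_j$ at both $\lambda_t$ and $\lambda'_t$. Apply (4) with $\beta=4G\le\kappa T$. By (3), these coordinates change $z$ by at most $8\zeta z(\lambda_t')$. Coordinate $i$ changes it by at most $2q_i$.

(c) Put $\lambda=\lambda_{t-1}$ and $\pi=\pi_t(\lambda)$. Convexity and $\nabla\Phi_{t-1}(\lambda)=0$ give
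$$\Phi_t(\mu)\ge F_{t-1}+f_t(\lambda)-\langle\pi,\mu-\lambda\rangle+\kappa T\sum_jq_j\Big(\mu_j\ln\frac{\mu_j}{\lambda_j}-\mu_j+\lambda_j\Big).$$
The right side is minimized at $\mu_j=\lambda_je^{u_j}$, where $u_j=\pi_j/(\kappa Tq_j)\le G/(\kappa T)\le1$. Hence
$$r_t\le\kappa T\sum_jq_j\lambda_j(e^{u_j}-1-u_j)\le\sum_j\lambda_j\pi_ju_j,$$
which proves the first inequality. Next, (4) with $\Psi=\Phi_{t-1}$ and $\beta=G$ gives $\|\lambda_{t-1}\|\le2\|\lambda_t\|$. The second inequality follows from (1) and (3). ∎

**Theorem 4.1 (Linear Amplification).** *Over all $T$ rounds, buffered Audited Sampling has level*
$$Tq_i\big((1+3\theta)a+2/\theta\big)+9\zeta$$
*for user $i$. The live version has the same bound with $9\zeta$ replaced by $4G(s+1)\zeta$.*

*Proof.* In the buffered version, $y_t$ is drawn with probability $e^{f_t(\lambda_{t-1})+z(\lambda_{t-1})}$. It is therefore published with probability $e^{-\gamma+F_t-F_{t-1}}$. So $y^t$ has probability $e^{-\gamma t+F_t-F_0}$, and Lemma 4.1(a) controls this factor.

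It remains to control a stop. Given $y^{t-1}$, a stop has probability $1-e^{-h}$, where
$$h=\gamma+z-\ln\mathbb E\,e^{-r_t},\qquad z=z(\lambda_{t-1}).$$
The mean of $\pi_{t,j}(\lambda_{t-1})$ over $y_t$ is the tilted inclusion probability, which is at most $q_j$. By Lemma 4.1(c) and (3), $\mathbb E\,r_t\le\zeta z$. Jensen's inequality gives $\gamma+z\le h\le(1+\zeta)(\gamma+z)$. Concavity and Lemma 4.1(b) now yield
$$\frac{1-e^{-h}}{1-e^{-h'}}\le\max(1,h/h')\le(1+\zeta)(1+8\zeta+2q_i/\gamma).$$
A transcript contains at most one stop, so the first claim follows.

In the live version, $y^t$ has probability $e^{-\gamma t+F_t-F_0+r_t}$, with $0\le r_t\le4Gs\zeta$. The next stop has $h=\gamma+z+r_t$, where $z=z(\lambda_t)$. This lies between $\gamma+z$ and $(1+2G\zeta)(\gamma+z)$. The same argument gives the overhead $(8+2G+4Gs)\zeta\le4G(s+1)\zeta$. ∎

**Lemma 4.2.** *Algorithm 2 is a real-time base mechanism with parameter $a$.*

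*Proof.* Take a minimizer $\tilde x^{t-1}$ in $V_{t-1}$ and extend it by the true data of slot $t$. This does not increase the distance. Since $A$ is causal, $\sum_{y_t}V_t\le V_{t-1}$, so the algorithm is well defined.

The prefix $y^t$ has probability $(1-\theta/B)^tV_t$. By the triangle inequality, changing one seat changes this by a factor of at most $e^{a_0}$. Every conditional stopping probability lies in $[\theta/B,1]$. The level for one seat is thus at most $a_0+\ln(B/\theta)\le a$.

Changing a user's data affects at most one seat. Adding a user also affects at most one seat, under the following coupling. If dummies are present, she replaces one. Otherwise, draw the tuple from the larger set and, if she appears, replace her by a uniformly random unused member. The result is a uniform tuple from the smaller set. ∎

**Theorem 4.2.** *Under (R), PBM is real-time and $(\boldsymbol w,\boldsymbol\epsilon)$-EPDP for all large $n$.*

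*Proof.* The ignored users have total rate at most $n^{-0.1}$, so eventually $C'\ge(1-\theta)C$. Also $Tq_i=O(n^{-1/15})$ and $\zeta=O(\ln n/T)$, while $a$ and $s$ are constants. Theorem 4.1 therefore applies. Since $2/\theta\le\theta a$, one epoch costs user $i$ at most
$$TB\rho_i\,\frac{(1+\theta)(1+3\theta)(1+4\theta)(1-12\theta)}{1-\theta}+O\Big(\frac{\ln n}{T}\Big)\le(1-2\theta+o(1))\,TB\rho_i.$$
Here we used $T^2\rho_i=\Omega(n^{0.1})$. Her window meets at most $w_i/(TB)+2=(1+o(1))w_i/(TB)$ epochs. Composition over these epochs gives level at most $\epsilon_i$. ∎

**Utility Analysis.** We first show that the audit barely changes the output.

**Theorem 4.3.** *On every input, both versions of Audited Sampling are within total variation distance $3\theta$ of the ideal mechanism.*

*Proof.* The ideal probability of $y^T$ is $\exp\sum_tf_t(0)$. Under this law, for each $j$, the variables $\pi_{t,j}(0)$ are independent across $t$. They have mean $q_j$ and lie in $[0,Gq_j]$. By the Chernoff bound,
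$$\sum_t\pi_{t,j}(0)\le(1+\theta)Tq_j\quad\text{for all }j,$$
except with probability $ne^{-\theta^2T/(3G)}\le1/T\le\theta$. On this event, the tangent inequalities for the $f_t$ at $0$ give
$$F_T-\sum_tf_t(0)\ge Ts\min_{u\ge0}\big[\theta u+\kappa(u\ln u-u)\big]=-Ts\kappa e^{-\theta/\kappa}\ge-\theta.$$
Also $F_0\le0$. Both versions publish $y^T$ with probability at least $e^{-\theta+F_T-F_0}$. On the event above, this is at least $e^{-2\theta}$ times the ideal probability. ∎

**Lemma 4.3.** *Let the code have rate below $R$. Take $N$ large and then $B$ large. If the seats hold $N$ distinct users from the population model, then the expected average loss of Algorithm 2 in any round exceeds that of the code by at most $5\theta$.*

*Proof.* We establish two properties of the data, and then show that $V_B\ge(1-\theta)K$ on most outputs.

*The data.* In one block, $\mathbb E\|\hat p-p\|_2\le\sqrt{b/N}$. For large $N$, running the code on $\hat p$ instead of $p$ therefore changes its expected loss by at most $L\sqrt{b/N}\le\theta$.

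The map $p\mapsto\mathrm{KL}(Q(\cdot\mid p)\|U)$ is Lipschitz. Fix $R''\in(R',R)$. By Markov's inequality and the rate assumption, for large $N$ and $B$,
$$\mathrm{KL}\big(K(\cdot\mid x)\,\|\,U^{\otimes J}\big)\le BR''\tag{5}$$
with probability at least $1-\theta/2$.

Let $\Gamma_{ij}=\sum_t\langle\xi_{i,t},\xi_{j,t}\rangle$, summed over the round. The diagonal entries are at most $2B$. For $i\ne j$, conditional independence gives
$$\mathbb E\,\Gamma_{ij}^2\le\sum_{t,\tau}\varphi(|t-\tau|)^2=o(B^2).$$
Since $N$ is fixed, for large $B$ we have
$$\|\Gamma\|_{\rm op}\le3B\tag{6}$$
with probability at least $1-\theta/2$. Fix data satisfying (5) and (6), and draw $y\sim K(\cdot\mid x)$.

*Small sets of seats.* Let $Z\in\mathcal Z$ have size $k$. Then $\hat p_t-\hat p^Z_t=\sum_iv_i\xi_{i,t}$ for a fixed vector $v$ with $\|v\|_2^2=k/(N(N-k))$. By (6),
$$\sum_t\|\hat p_t-\hat p_t^Z\|_2^2\le\frac{3Bk}{\theta N^2}.$$
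If two laws have log-likelihood ratio bounded by $u$ in absolute value, their Rényi divergence of order two is at most $u^2$ [24]. Apply this in each block. For $N\ge12L^2/(\theta R)$,
$$\ln\mathbb E_y\frac{K(y\mid x)}{K_Z(y\mid x)}\le\frac{3L^2Bk}{\theta N^2}\le\frac{a_0k}4.$$
Markov's inequality and a union bound show that
$$K(y\mid x)\le e^{a_0|Z|/2}K_Z(y\mid x)\quad\text{for all }Z\in\mathcal Z,\tag{7}$$
except with probability $2^Ne^{-a_0/4}$. This tends to $0$ as $B\to\infty$.

*Large sets of seats.* The variable $\ln(K/U^{\otimes J})$ is a sum of $J$ independent, uniformly bounded terms. By (5) and Chebyshev's inequality,
$$K(y\mid x)\le e^{BR}U^{\otimes J}(y)\tag{8}$$
with probability tending to $1$.

*Conclusion.* For large $B$, both (7) and (8) hold with probability at least $1-\theta$. Fix such a $y$, and let $\tilde x$ differ from $x$ exactly on the set $Z$. There are three cases.

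- If $Z=\emptyset$, then $A(y\mid\tilde x)\ge(1-\theta)K(y\mid x)$.
- If $Z\in\mathcal Z$, then $K_Z(y\mid\tilde x)=K_Z(y\mid x)$. By (7), $e^{a_0|Z|}A(y\mid\tilde x)\ge\theta2^{-N-1}e^{a_0/2}K(y\mid x)$.
- If $|Z|>(1-\theta)N$, then $a_0|Z|\ge(1+\theta)BR$. By (8), $e^{a_0|Z|}A(y\mid\tilde x)\ge\frac\theta2e^{\theta BR}K(y\mid x)$.

For large $B$, all three cases give $V_B\ge(1-\theta)K$. Algorithm 2 thus publishes $y$ with probability at least $(1-\theta)^2K(y\mid x)$, so it is within distance $3\theta$ of $K$. Adding $\theta$ for bad data and $\theta$ for the use of $\hat p$ proves the lemma. ∎

**Theorem 4.4.** *Assume (R), and let $Q$ be a code of rate below $C$. Then $\limsup_n\mathrm{OPT}_n\le\mathrm{Err}(Q)$.*

*Proof.* An untilted sample has mean size $(1+\theta)N$ and variance at most $(1+\theta)N$. For $N\ge2/\theta^3$, it has at least $N$ members with probability at least $1-\theta$. The choice of seats is independent of the data. Lemma 4.3 and Theorem 4.3 then bound the error of PBM by $\mathrm{Err}(Q)+9\theta$. PBM is private by Theorem 4.2, and $\theta$ can be taken arbitrarily small. ∎

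**Theorem 4.5 (Capacity).** *Let the environment be stationary and mixing. Then $\mathrm{OPT}_n\ge D(C_n)$ for every $n$ and all positive requirements. Under (R),*
$$\lim_{n\to\infty}\mathrm{OPT}_n=D(C).$$

*Proof.* *Lower bound.* A real-time mechanism induces a causal kernel from $p^b$ to $y^b$. Any data prefix of length $b$ can be turned into a fixed one by changing $\lceil b/w_i\rceil$ windows of each user $i$. The output law on that prefix therefore has divergence at most $\sum_i\epsilon_i\lceil b/w_i\rceil$ from one fixed law. Hence
$$I(p^b;y^b)\le I(x^b;y^b)\le bC_n+\sum_i\epsilon_i.$$
Let $b\to\infty$ and use the continuity of $D$.

*Upper bound.* Fix $R<C$ and $\eta>0$. Choose a causal kernel with information at most $bR$ and loss at most $D(R)+\eta$. Round its outputs to a finite net of $\mathcal Y$. This preserves causality, does not increase the information, and adds at most $\eta$ to the loss.

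Factor the kernel as $\prod_tQ_t(y_t\mid p^t,y^{t-1})$. Lipschitz functions are dense in $L^1$ of the law of $p^t$. We may therefore approximate each factor in $L^1$ by a Lipschitz, strictly positive probability vector. The joint laws of $(p^b,y^b)$ then converge in total variation. The loss converges, and so does
$$I(p^b;y^b)=H(y^b)-\mathbb E\,H(Q(\cdot\mid p^b)),$$
because the output set is finite.

We obtain a kernel $Q$ with Lipschitz logarithm, information below $bC$, and loss at most $D(R)+3\eta$. Let $U$ be its output marginal. Mixing makes the sequence of blocks ergodic. So the average of $\mathrm{KL}(Q(\cdot\mid p_{\rm block})\|U)$ converges to $I(p^b;y^b)$, and the code has rate below $C$. Apply Theorem 4.4, and then let $\eta\to0$ and $R\to C$. ∎

## 5 Comparison with Budget Division

The comparisons in this section are analytical.

### 5.1 Binary Population Streams

Let $d=2$, identify $p_t$ with a number in $[0,1]$, and use squared loss.

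**Corollary 5.1.** *Under (R), the following hold.*

*(a) If the $p_t$ are independent and uniform, then*
$$\frac{e^{-2C}}{2\pi e}\le\lim_n\mathrm{OPT}_n\le\frac1{12\lfloor e^C\rfloor^2}.$$

*(b) If $p_t$ is the stationary Gaussian random walk clipped to $[0,1]$, with step variance $\sigma^2$ (the TLNS model of [1]), then*
$$\lim_n\mathrm{OPT}_n\le\frac{\sigma^2}{e^{2C}-1}.$$

*(c) For every environment and every integer $2\le k<e^C$, $\limsup_n\mathrm{OPT}_n\le1/(4(k-1)^2)$. The mechanism need not know the environment.*

*Proof.* (a) Apply Theorem 4.5 with the Shannon lower bound [25] and the uniform quantizer with $\lfloor e^C\rfloor$ levels.

(b) The walk satisfies Doeblin's condition, so it is mixing. We use the predictive test channel of [12, 13]. Set $y_0=0$, $m_1=1$ and $m_{t+1}=e^{-2C}m_t+\sigma^2$. Let $v_t$ be $p_t-y_{t-1}$ plus Gaussian noise of variance $m_t/(e^{2C}-1)$. Let $y_t$ be $y_{t-1}+(1-e^{-2C})v_t$, clipped to $[0,1]$.

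Clipping does not increase distances to points of $[0,1]$. By induction, $\mathbb E(p_t-y_{t-1})^2\le m_t$ and $\mathbb E(p_t-y_t)^2\le e^{-2C}m_t$. Each $v_t$ adds at most $C$ nats, and $e^{-2C}m_t\to\sigma^2/(e^{2C}-1)$.

(c) Round $p_t$ without bias to $k$ equally spaced points, and mix in an arbitrarily small uniform component. Take $U$ uniform. The divergence from $U$ is always at most $\ln k$, so Theorem 4.4 applies. ∎

**Theorem 5.1.** *Let the $p_t$ be independent and uniform, and let all $x_{i,t}$ be independent given the environment. If every $\epsilon_i\le1$, then every budget-division mechanism has*
$$\mathrm{Err}\ge\frac1{12(1+2C_n)^2}.$$

*Proof.* Fix the past transcript. Let $g(p)$ be the likelihood of $o_t$ given $p_t=p$, and put $E_t=\sum_i\epsilon_{i,t}$. The derivative $g'(p)$ is a sum over users of the difference between the likelihoods given that user's two values. Hence
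$$|g'(p)|\le\sum_i(e^{\epsilon_{i,t}}-1)\,g(p)\le2E_t\,g(p).$$
The posterior density of $p_t$ therefore has a $2E_t$-Lipschitz logarithm on $[0,1]$. Integrating from its maximum shows that it is at most $1+2E_t$.

A density bounded by $u$ has variance at least $1/(12u^2)$. The conditional squared error is thus at least $1/(12(1+2E_t)^2)$, which is convex and decreasing in $E_t$. Finally, $\sum_{t\le b}E_t\le bC_n+\sum_i\epsilon_i$ on every transcript. Jensen's inequality completes the proof. ∎

Corollary 5.1(a) and Theorem 5.1 give the figures in Example 1.

### 5.2 Arbitrary Streams

Audited Sampling also helps with no population model. Consider the task of naming, at each slot, a location occupied by at least one user.

**Theorem 5.2.** *Fix $\epsilon\in(0,1]$, give every user the requirement $(w,\epsilon)$, and let $d=10\lfloor w/\ln^3w\rfloor$. For large $w$:*

*(a) With $n=\lceil10w\ln w/\epsilon\rceil$ users, there is a real-time EPDP mechanism that fails with probability at most $0.1$ at every slot of every stream.*

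*(b) A budget-division mechanism with the same guarantee needs $n\ge wd/(9\epsilon)$, which is larger by a factor $\Omega(w/\ln^4w)$.*

*Proof.* (a) Let $M$ report the location of a uniformly random sampled user with probability $0.99$. Otherwise, or if the sample is empty, it reports a uniform location. Its output probabilities lie in $[0.01/d,1]$, so we may take $a=\ln(100d)$.

Run buffered Audited Sampling on epochs of $T=w$ one-slot rounds, with $q_i=4/n$ and $\theta=0.01$. Then $\zeta=O(1/\ln w)$. By Theorem 4.1, an epoch costs at most
$$\frac{4w}n\big(1.03\ln(100d)+200\big)+9\zeta\le\epsilon/2.$$
A window meets at most two epochs. By Theorem 4.3, the failure probability is at most $0.03+0.01+e^{-4}<0.1$.

(b) Independently at each slot, choose a uniformly random set $H$ of $m=d/10$ locations. Place the users independently and uniformly in $H$. Fix the past and a value $o$ of the current transcript, with answer $y$ and total charge $E_t$.

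Given $y\in H$, replace $y$ by a uniform location outside $H$, and move the users at $y$ there. This turns the prior conditioned on $y\in H$ into the prior conditioned on $y\notin H$. It reduces the likelihood of $o$ by a factor of at most $\exp\sum_{i:x_{i,t}=y}\epsilon_{i,t}$.

Each charge is at most $1$. So, given $o$ and $y\in H$, each user is at $y$ with probability at most $e/m$. Jensen's inequality gives
$$\Pr[o\mid y\notin H]\ge e^{-eE_t/m}\Pr[o\mid y\in H].$$
Consequently,
$$\Pr[y\in H\mid o]\le\frac1{1+9e^{-eE_t/m}}\le0.1+\frac{eE_t}{4m}.$$
The long-run average of $E_t$ is at most $n\epsilon/w$. Success probability $0.9$ therefore requires $en\epsilon/(4mw)\ge0.8$, which implies the claim. ∎

## 6 Conclusion

For a large population of independent users, personalized $w$-event privacy acts as a channel of capacity $\sum_i\epsilon_i/w_i$, and this capacity is attainable in real time. Budget division can fall exponentially short of it. On arbitrary streams, it can lose almost a factor $w$ in the number of users.

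The capacity theorem is asymptotic, and our construction needs a very large population and is not efficient. Finding a practical mechanism with exponential accuracy at moderate population sizes remains open.

## References

[1] L. Du, P. Cheng, L. Chen, H. T. Shen, X. Lin, W. Xi. Infinite stream estimation under personalized $w$-event privacy. PVLDB 18(6), 2025. arXiv:2509.08387.

[2] L. Du, X. Zhou, P. Cheng, L. Chen, X. Lin, W. Xi, K. Li. Personalized $w$-event privacy for infinite stream estimation. arXiv:2605.09054, 2026.

[3] G. Kellaris, S. Papadopoulos, X. Xiao, D. Papadias. Differentially private event sequences over infinite streams. PVLDB 7(12), 2014.

[4] Z. Jorgensen, T. Yu, G. Cormode. Conservative or liberal? Personalized differential privacy. ICDE, 2015.

[5] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[6] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095, 2015.

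[7] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.

[8] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.

[9] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.

[10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[11] P. Cuff, L. Yu. Differential privacy as a mutual information constraint. CCS, 2016.

[12] A. K. Gorbunov, M. S. Pinsker. Nonanticipatory and prognostic epsilon entropies and message generation rates. Problems of Information Transmission 9(3), 1973.

[13] S. Tatikonda, A. Sahai, S. Mitter. Stochastic linear control over a communication channel. IEEE Transactions on Automatic Control 49(9), 2004.

[14] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.

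[15] T. Steinke. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

[16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS, 2016.

[17] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

[18] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[19] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534, 2024.

[20] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. Preprint, 2018.

[21] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[22] J. Liu, K. Talwar. Private selection from private candidates. STOC, 2019.

[23] S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning 4(2), 2012.

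[24] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[25] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
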